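Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF A CORRECTED DUALITY THEOREM
FOR MULTIPLE OBJECTIVE FRACTIONAL OPTIMIZATION

Weir's duality theorem for concave-convex fractional problems asserts that, under the Kuhn-Tucker constraint qualification, a properly efficient primal solution yields a properly efficient dual solution. This is false as stated, even for linear problems. A corrected theorem is derived from Farkas' lemma and one inequality. The dual solution is always efficient. It is properly efficient for the dual with fixed weights if the ratios of the denominators are bounded. It is properly efficient for the unrestricted dual if any $k-1$ of the $k$ primal objectives can be improved together.

## 1. Introduction

In [12] Weir attached a dual (FD) to a multiple objective fractional problem (FP). The main result, Theorem 11, starts from a properly efficient point of (FP) at which the Kuhn-Tucker constraint qualification holds. It asserts that there is a dual feasible point with the same value, that this point is efficient, and that it is properly efficient.

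The last assertion is false (Example 6), so the theorem cannot be proved at its stated strength. Nor can it be repaired by another choice of dual: some linear fractional problem with three objectives has no dual at all in the sense of [12] (Theorem 9). The gap is in the last step of the original proof. That step holds the weight vector fixed, although the weights are variables of (FD). It also needs a bound on the ratios of the denominators.

Theorem 5 below proves the first two assertions in full. It proves the third for fixed weights and bounded ratios of denominators, which is the case addressed by the original argument. It also proves the third for (FD) itself, provided any $k-1$ of the objectives can be improved together. All of this comes from the existence of multipliers (Lemma 1) and one inequality (Lemma 2). The proof uses no auxiliary vector problem, scalarization theorem, scalar duality theorem or pseudoconcavity.

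The ingredients are classical. Lemma 1 is due to Kuhn and Tucker [9] and Geoffrion [7], and the estimate (4) is Geoffrion's. Replacing $f/g$ by $f-rg$ is the device of Dinkelbach [4]. In [12] it is used with $r$ equal to the primal value; the saving here comes from taking $r$ to be the value at an arbitrary dual point. Bounds like those in Corollary 3 were used for pseudolinear problems by Chew and Choo [3]. The deduction of dual efficiency from weak duality is standard; see Egudo [5], [6] and, more recently, Chen et al. [2]. I do not know an earlier source for Theorem 5(iii) or for the results of Section 4.

## 2. Proper efficiency and multipliers

The primal problem is

(FP)  'maximize' $F(x)$ subject to $x\in X$, $h(x)\geqq 0$,

where $X\subseteq R^n$ is open and convex and $F_i=f_i/g_i$, $i=1,\dots,k$. All functions are differentiable on $X$. The $f_i$ are nonnegative and concave, the $g_i$ are positive and convex, and $h_1,\dots,h_m$ are concave. In [12] the $g_i$ are also bounded. That assumption is not needed for the positive results, and it holds in all the counterexamples. Between vectors, $\geqq$ and $>$ are read componentwise.

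A feasible point $x_0$ is *efficient* if no feasible $x$ has $F(x)\geqq F(x_0)$ and $F(x)\ne F(x_0)$. It is *properly efficient* [7] if there is $M>0$ such that

$$F_i(x)-F_i(x_0)\le M\max_j\,\bigl(F_j(x_0)-F_j(x)\bigr)\tag{1}$$

for all feasible $x$ and all $i$ with $F_i(x)>F_i(x_0)$. The maximum must then be positive, so this condition includes efficiency. For a minimization problem the definitions are applied to the negative of the objective.

Put $J=\{j:h_j(x_0)=0\}$. The *Kuhn-Tucker constraint qualification* holds at $x_0$ if, whenever $\nabla h_j(x_0)d\ge0$ for all $j\in J$, there is a feasible arc $x(s)$, $0\le s\le1$, with $x(0)=x_0$ and $x'(0)=cd$ for some $c>0$. It always holds when $h$ is affine.

Farkas' lemma [11] will be used in this form: if $a^td\ge0$ for every $d$ with $b_1^td\ge0,\dots,b_q^td\ge0$, then $a$ is a nonnegative combination of $b_1,\dots,b_q$.

For $u\in X$, $\lambda\in R^k$ and $y\in R^m$ consider the system

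$$\sum_{i=1}^k\lambda_i\nabla F_i(u)+\nabla y^th(u)=0,\qquad y^th(u)\le0,\qquad y\geqq0,\quad\lambda>0,\quad\sum_{i=1}^k\lambda_i=1.\tag{2}$$

LEMMA 1. *If $x_0$ is properly efficient for (FP) and the Kuhn-Tucker constraint qualification holds at $x_0$, then (2) has a solution $(x_0,\bar\lambda,\bar y)$ with $\bar y^th(x_0)=0$.*

Proof. All gradients are taken at $x_0$. Let $d$ satisfy $\nabla F_id\ge0$ for all $i$ and $\nabla h_jd\ge0$ for all $j\in J$, and let $x(s)$ be a corresponding arc. If $\nabla F_id>0$ for some $i$, then (1) applies to $x(s)$ for small $s>0$. Dividing by $cs$ and letting $s\to0$ gives
$$0<\nabla F_id\le M\max_j(-\nabla F_jd)\le0,$$
which is absurd. Hence $\sum_i\nabla F_id=0$ for every such $d$. By Farkas' lemma,
$$-\sum_i\nabla F_i=\sum_i\alpha_i\nabla F_i+\sum_{j\in J}y_j\nabla h_j$$
with all $\alpha_i,y_j\ge0$. Put $\lambda_i=1+\alpha_i$, put $y_j=0$ for $j\notin J$, and divide $(\lambda,y)$ by $\sum_i\lambda_i$. □

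LEMMA 2. *If $(u,\lambda,y)$ satisfies (2) and $x$ is feasible for (FP), then*

$$\sum_{i=1}^k\lambda_i\,\frac{g_i(x)}{g_i(u)}\,\bigl(F_i(u)-F_i(x)\bigr)\ge0.\tag{3}$$

Proof. Since $F_i(u)\ge0$, the function
$$L=\sum_i\frac{\lambda_i}{g_i(u)}\bigl(f_i-F_i(u)g_i\bigr)+y^th$$
is concave on $X$. The quotient rule and (2) give $\nabla L(u)=0$. Hence $L(x)\le L(u)=y^th(u)\le0$. The left side of (3) equals $y^th(x)-L(x)$, and so is nonnegative. □

An inequality such as (3) bounds tradeoffs in the following way. Suppose that $w>0$, $\sum_jw_jD_j\ge0$ and $D_i<0$. Then $0<-w_iD_i\le\sum_{j\ne i}w_jD_j$. Hence $G=\max_jD_j$ is positive and

$$-D_i\le G\sum_{j\ne i}\frac{w_j}{w_i}.\tag{4}$$

The next result is needed only for Theorem 9.

COROLLARY 3. *If all the ratios $g_i/g_j$ are bounded on $X$, $x_0$ is feasible for (FP) and $(x_0,\lambda,y)$ satisfies (2), then $x_0$ is properly efficient for (FP).*

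Proof. Let $x$ be feasible. By (3) with $u=x_0$, the estimate (4) applies to $D=F(x_0)-F(x)$ and $w_j=\lambda_jg_j(x)/g_j(x_0)$. The ratios $w_j/w_i$ are bounded independently of $x$, and (1) follows. □

## 3. Duality

The dual proposed in [12] is

(FD)  'minimize' $F(u)$ over all $(u,\lambda,y)$ satisfying (2).

(The display of (FD) in [12] has $\sum\lambda_i=0$, which is incompatible with $\lambda>0$; the proof there uses $\sum\lambda_i=1$.)

THEOREM 4 (Weak Duality). *If $x$ is feasible for (FP), $(u,\lambda,y)$ is feasible for (FD) and $F(x)\geqq F(u)$, then $F(x)=F(u)$.*

Proof. Every term in (3) is nonpositive, so every term vanishes. □

THEOREM 5 (Strong Duality). *Suppose that $x_0$ is properly efficient for (FP) and that the Kuhn-Tucker constraint qualification holds at $x_0$. Then (FD) has a feasible point $(x_0,\bar\lambda,\bar y)$, with value $F(x_0)$, and this point has the following properties.*

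*(i) It is efficient for (FD).*

*(ii) It is properly efficient for the restriction of (FD) to any set of feasible points which contains it and on which all the ratios $\lambda_jg_i(u)/(\lambda_ig_j(u))$ are bounded. In particular, if all the $g_i/g_j$ are bounded on $X$, it is properly efficient for (FD) with $\lambda$ fixed at $\bar\lambda$.*

*(iii) It is properly efficient for (FD) itself provided that*

(C)  *for each $i$ there is a feasible point $z$ of (FP) with $F_j(z)>F_j(x_0)$ for all $j\ne i$.*

Proof. Lemma 1 gives the feasible point, and Theorem 4 with $x=x_0$ gives (i).

Let $(u,\lambda,y)$ be feasible for (FD). Write $D=F(u)-F(x_0)$, $G=\max_jD_j$ and $\mu_j=\lambda_j/g_j(u)$, and suppose that $D_i<0$. By (3) with $x=x_0$, and (4), we have $G>0$ and

$$\frac{-D_i}{G}\le\sum_{j\ne i}\frac{\mu_j}{\mu_i}\,\frac{g_j(x_0)}{g_i(x_0)}.\tag{5}$$

Proper efficiency means that the left side has a bound independent of $(u,\lambda,y)$. In (ii) the ratios $\mu_j/\mu_i$ are bounded by hypothesis, so (ii) is proved.

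For (iii), fix $z$ and $\delta>0$, depending only on $i$, such that $F_j(z)\ge F_j(x_0)+2\delta$ for $j\ne i$. If $G\ge\delta$, then $-D_i/G\le F_i(x_0)/\delta$, because $F_i(u)\ge0$. If $G<\delta$, then $F_j(z)-F_j(u)>\delta$ for $j\ne i$, and (3) with $x=z$ gives
$$\delta\sum_{j\ne i}\mu_jg_j(z)\le\mu_ig_i(z)\bigl(F_i(u)-F_i(z)\bigr)\le\mu_ig_i(z)F_i(x_0).$$
The last step uses $F_i(u)<F_i(x_0)$ and $F_i(z)\ge0$. Thus $\mu_j/\mu_i\le g_i(z)F_i(x_0)/(\delta g_j(z))$ for $j\neq i$, and (5) again gives the required bound. □

For $k=1$ condition (C) is automatic. For $k=2$ it says that $x_0$ maximizes neither objective on the feasible set. It is a variant of the Slater-type condition used by Maeda [10] to obtain positive multipliers.

## 4. Counterexamples

This section shows that the additional hypotheses in Theorem 5 cannot be omitted. The constraints are affine throughout, so the constraint qualification holds. The first example refutes Theorem 11 of [12].

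EXAMPLE 6. Let $X=(-2,2)^2$, $f_i(x)=2+x_i$ and $g_i=1$ for $i=1,2$, and $h(x)=-x$. The origin maximizes both objectives on the feasible set, so it is properly efficient. For $0<s<1$ put
$$u=(-1,s),\qquad\lambda=y=\frac{(s,1)}{1+s}.$$
The gradient condition in (2) reads $\lambda-y=0$, and $y^th(u)=0$. So $(u,\lambda,y)$ is feasible for (FD). Since $F(u)-F(0)=(-1,s)$, proper efficiency of a dual point with value $F(0)$ would require $1\le Ms$ for all such $s$. This is impossible. □

The example is an instance of a converse to Theorem 5(iii). Its proof uses Motzkin's theorem [11]: if no $d$ satisfies $a_j^td>0$ and $b_l^td\ge0$ for all members of two finite families, the first nonempty, then $\sum_j\nu_ja_j+\sum_l\eta_lb_l=0$ for some $\nu\geqq0$, $\eta\geqq0$ with $\nu\ne0$.

THEOREM 7. *In Theorem 5 suppose also that $F$ and $h$ are affine and that $\nabla F_1,\dots,\nabla F_k$ are linearly independent. Then $(x_0,\bar\lambda,\bar y)$ is properly efficient for (FD) if and only if (C) holds.*

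Proof. ($\Leftarrow$) This is Theorem 5(iii).

($\Rightarrow$) Suppose that (C) fails for the index $i$, so that $k\ge2$. No $d$ has $\nabla F_jd>0$ for all $j\ne i$ and $\nabla h_ld\ge0$ for all $l\in J$, since otherwise $z=x_0+sd$ would serve for small $s>0$. By Motzkin's theorem there are $\nu\geqq0$ and $\eta\geqq0$ such that $\nu^tF+\eta^th$ is constant, $\eta^th(x_0)=0$, $\nu_i=0$, and $\nu_p>0$ for some $p$.

For $\varepsilon>0$ put $\lambda=\nu+\varepsilon\bar\lambda$ and $y=\eta+\varepsilon\bar y$. Then $\lambda>0$, $\lambda^tF+y^th$ is constant, and $y^th(x_0)=0$. By linear independence, for small $s>0$ there is $u\in X$ with
$$F(u)-F(x_0)=s(\lambda_ie_p-\lambda_pe_i),$$
where $e_i,e_p$ are unit coordinate vectors. Then $\lambda^tF(u)=\lambda^tF(x_0)$, so $y^th(u)=0$. After $(\lambda,y)$ is divided by $\sum_j\lambda_j$, the point $(u,\lambda,y)$ is therefore feasible for (FD). Its tradeoff is $\lambda_p/\lambda_i\ge\nu_p/(\varepsilon\bar\lambda_i)$, which is unbounded as $\varepsilon\to0$. □

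Fixing the weights is not enough if the denominators are only bounded above.

EXAMPLE 8. Let $X=\{x\in R^2:|x_2|<x_1<2\}$, and let
$$F_1(x)=\frac{x_1}{1},\qquad F_2(x)=\frac{x_1+x_2}{x_1},\qquad h(x)=(1-x_1,\,-x_2).$$
The point $x_0=(1,0)$ maximizes both objectives on the feasible set, so it is properly efficient. Fix any $\lambda>0$ with $\lambda_1+\lambda_2=1$, and put $a=\lambda_1/\lambda_2$. For $0<s<\min(1,1/a)$ take $u=(s,as^2)$ and $y=(0,\lambda_2/s)$. Then $\nabla F_2(u)=(-a,1/s)$ and $y^th(u)=-\lambda_1s$, so (2) holds. But $F(u)-F(x_0)=(s-1,as)$, and the tradeoff $(1-s)/(as)$ is unbounded as $s\to0$. □

The definition in [12] of a dual 'minimize' $\phi(v)$, $v\in T$, requires that for each properly efficient primal point $x_0$ there be a properly efficient dual point $v$ with $\phi(v)=F(x_0)$. This requirement can be impossible to meet. The construction below exploits the known fact that efficient sets need not be closed; see Arrow, Barankin and Blackwell [1] and Kornbluth and Steuer [8].

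THEOREM 9. *There is a linear fractional problem (FP) with $k=3$, whose denominators are bounded above and away from zero, which has no dual in the sense of [12].*

Proof. Let $X=(-1,1)\times(-2,\tfrac12)$ and $h(x)=-x_2$, and let
$$F_1(x)=1+x_1,\qquad F_2(x)=\frac{2(1-x_2)-x_1}{1-x_2},\qquad F_3(x)=2+x_2,$$
with $g_1=g_3=1$. On $X$ the numerators are positive and $\tfrac12<g_2<3$.

At the origin $\nabla F_2=(-1,0)$, so (2) holds with $\lambda=(\tfrac13,\tfrac13,\tfrac13)$ and $y=\tfrac13$. At $(s,-1)$, where $0<s<1$, we have $\nabla F_2=(-\tfrac12,-\tfrac s4)$, so (2) holds with $\lambda=(2,4,s)/(6+s)$ and $y=0$. All these points are feasible, and by Corollary 3 they are properly efficient.

A dual would therefore have a properly efficient point $v_0$ with value $F(0,0)$, and feasible points $v_s$ with values $F(s,-1)$. Since
$$\phi(v_s)-\phi(v_0)=(s,\,-s/2,\,-1),$$
proper efficiency of $v_0$ would give $1\le Ms$ for all $s\in(0,1)$, which is impossible. □
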